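# A Hold-Out Proof of the Uniform Ergodic Theorems Under VC Entropy Conditions

Claude

*Autonomous unpublished manuscript*

Peskir and Yukich proved that the averages of an absolutely regular sequence converge uniformly over a uniformly bounded class of functions when a weighted random entropy condition is matched by a mixing rate. We give a short proof of their theorems under their measurability convention. It uses no blocking, no coupling with an independent sequence, no symmetrization, and no uniform law for independent variables. Instead, a nearly extremal function is chosen from a sparse random subsample and is then tested on the whole sample. The weights and the rate turn out to be unnecessary. Absolute regularity and the unweighted entropy condition give convergence in mean, and almost sure convergence if the sequence is stationary.

*AMS subject classifications.* Primary 28D05, 47A35, 60G10. Secondary 60F15, 60F25.

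*Key words and phrases:* Uniform ergodic theorem, random entropy numbers, absolute regularity, random subsample.

## 1. Introduction

Let $T$ be an ergodic measure-preserving transformation of a probability space $(\Omega,\mathcal A,\mu)$, and let $\kappa$ be a measurable map from $\Omega$ into a measurable space $S$. By Birkhoff's theorem, the time averages of a bounded measurable function $f$ along $X_i=\kappa\circ T^{i-1}$ converge to its mean. A *uniform ergodic theorem* for a class $\mathcal F$ asserts that:

$$D_n:=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big(f(X_i)-Ef(X_i)\big)\Big|\longrightarrow0. \tag{1.1}$$

The same question arises for the orbit $X_i=T^{i-1}(g)$ of a function $g$ under an operator $T$ in $L^1(\mu)$. Such an orbit need not be stationary.

Write $N_n(\varepsilon)$ for the least number of open sup-metric balls of radius $\varepsilon$ needed to cover the random set $\{(f(X_1),\dots,f(X_n)):f\in\mathcal F\}$. For i.i.d. variables and uniformly bounded $\mathcal F$, Vapnik and Chervonenkis [17] characterized (1.1) by the condition that $E\log N_n(\varepsilon)=o(n)$ for every $\varepsilon>0$. The following result extends the sufficiency part to dependent sequences. The mixing coefficients $\beta_k$ are recalled in section 2.

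**Theorem 1.1 (Peskir and Yukich [14]).** *Let $\mathcal F$ be uniformly bounded, and let $w_n=o(n)$ be positive integers such that for all $\varepsilon>0$:*

$$\frac{w_n}{n}\,E\log N_n(\varepsilon)\longrightarrow0. \tag{1.2}$$

*(a) If $\{X_i\}$ is stationary, in particular if $X_i=\kappa\circ T^{i-1}$, and $(n/w_n)\beta_{w_n}\to0$, then $D_n\to0$ almost surely.*

*(b) If $X_i=T^{i-1}(g)$ and $n\beta_{w_n}\to0$, then $D_n\to0$ in probability.*

*(c) If the hypotheses of (a), or of (b), hold uniformly over a family of maps $\kappa$, or of functions $g$, then $D_n\to0$ in mean and in probability, uniformly over that family.*

This collects Theorems 2.1, 3.1, 3.2, 4.1 and 4.2 of [14]. Our purpose is to derive all of it, with weaker hypotheses, from one elementary inequality (Lemma 2.2).

The proof in [14] follows the blocking method of Yu [18]. Eberlein's lemma [8] replaces the sample by independent blocks, both in the discrepancy and in the entropy, and the blocks are then symmetrized. The appendix of [14] shortens part (a) by invoking the i.i.d. theorem and the transfer theorem of Nobel and Dembo [12], but this does not reach (b) or (c). Peligrad [13] studies such transfers by coupling. Adams and Nobel [1] need only ergodicity, but they assume finite VC dimension.

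The shortest route to all of Theorem 1.1 that we know of in the literature is assembled from later work on generalization bounds [10, 9, 2]. It has five steps:

1. Split the indices into arithmetic progressions.
2. Compare each progression with an independent sequence.
3. Symmetrize by means of a ghost sample.
4. Bound the expected maximum over a finite cover.
5. Transfer the entropy back to the observed sample.

We keep the fourth step and replace the other four by one observation. The function with the largest deviation can be found, up to a small error, from a sparse random subsample. Most observations lie far from that subsample, so they are nearly independent of the function found. Its expected deviation is therefore small. The entropy is only ever evaluated on the observed sample, and the mixing error is $4\beta_k$ rather than $(n/k)\beta_k$.

The ingredients have precedents. Shalev-Shwartz, Shamir, Srebro and Sridharan [15] stabilize a learning rule by running it on a subsample. A predictor that depends little on most of a dependent sample is the basis of the stability bounds in [11] and of the compression argument in [6], and [4] has a related single-observation replacement lemma under Dobrushin's condition. Csikós and Mustafa [5] use subsampling in place of symmetrization for finite set systems. The exponential moment bound in Step 3 below is standard, and the use of subadditivity for almost sure convergence goes back to Steele [16]. We have not found these ideas combined into a proof of (1.1) from the random entropy condition.

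As in [14], measurability is assumed wherever it is needed. Here this concerns suprema, entropy numbers, and the choice of an approximate maximizer. The Appendix shows that this choice is available in the analytic setting to which [14] refers, and that it can be avoided when $S$ is standard Borel.

## 2. The VC law of large numbers for absolutely regular sequences

Let $X=\{X_i\}_{i\ge1}$ be any sequence of random variables with values in $S$, and let $\mathcal F$ be a nonempty class of measurable real functions on $S$. Denote the law of $X_i$ by $\pi_i$, and put $\pi_if=\int f\,d\pi_i$. For probability measures write $\|\nu-\nu'\|=\sup_H|\nu(H)-\nu'(H)|$. The mixing coefficients of [14, (2.1)], in their total variation form, are:

$$\beta_k=\sup_{l\ge1}\big\|\mathcal L\big((X_j)_{j\le l},(X_j)_{j>l+k}\big)-\mathcal L\big((X_j)_{j\le l}\big)\otimes\mathcal L\big((X_j)_{j>l+k}\big)\big\|. \tag{2.1}$$

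They are non-increasing in $k$, and $X$ is *absolutely regular* if $\beta_k\to0$.

**Theorem 2.1.** *Let $X$ be absolutely regular, and let $\mathcal F$ be a uniformly bounded class such that for all $\varepsilon>0$:*

$$\frac1n\,E\log N_n(\varepsilon)\longrightarrow0. \tag{2.2}$$

*(i) Then $ED_n\to0$.*

*(ii) If $X$ is stationary, then $D_n\to0$ almost surely.*

*(iii) Suppose that $\beta_k\to0$ and (2.2) hold uniformly over a family of pairs $(X,\mathcal F)$, and that the classes have a common bound. Then $ED_n\to0$ uniformly over the family.*

**Remarks.**

1. Theorem 2.1 contains Theorem 1.1. Since $w_n\ge1$, condition (1.2) implies (2.2). Since $w_n=o(n)$, either mixing hypothesis of Theorem 1.1 gives $\beta_{w_n}\to0$, and hence $\beta_k\to0$ by monotonicity. Both implications remain valid with a supremum over a family. Markov's inequality gives the statements about convergence in probability.

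2. The hypotheses are strictly weaker than those of Theorem 1.1; see Example 2.4.

The theorem rests on the following inequality. We do not aim at sharp rates.

**Lemma 2.2.** *Let $X$ be an arbitrary sequence, and suppose that $0\le f\le1$ for all $f\in\mathcal F$. Then for all integers $n,k\ge1$ and all $0<\varepsilon\le1$:*

$$ED_n\le6\varepsilon+4\beta_k+\frac{k}{\varepsilon^2n}\,E\log\big(2N_n(\varepsilon)\big). \tag{2.3}$$

**Proof.** Adjoin to $\mathcal F$ the functions $1-f$. This at most doubles the entropy number and removes the absolute value in (1.1). Thus $nD_n=\sup_fA(f)$, where $f$ runs over the enlarged class and:

$$A(f)=\sum_{i=1}^n\big(f(X_i)-\pi_if\big).$$

*Step 1. Choose the function from a subsample.* Put $p=\varepsilon/k$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $p$, independent of $X$, and let $I=\{i:\xi_i=1\}$. Define:

$$R(f)=\sum_{i=1}^n\Big(\frac{\xi_i}{p}-1\Big)f(X_i),\qquad B(f)=A(f)+R(f)=\frac1p\sum_{i\in I}f(X_i)-\sum_{i=1}^n\pi_if.$$

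The process $B$ depends only on $I$ and $X_I=(X_j)_{j\in I}$. Given $\delta>0$, choose $\hat f$, as a function of $I$ and $X_I$, such that $B(\hat f)\ge\sup_fB(f)-\delta$. For fixed $X$, the average of $B(f)$ over $\xi$ is $A(f)$. Therefore:

$$nED_n\le E\sup_fB(f)\le EA(\hat f)+E\sup_fR(f)+\delta. \tag{2.4}$$

*Step 2. Test it on each observation.* Fix $i$, and put $h=\hat f(X_i)-\pi_i\hat f$, so that $|h|\le1$. The probability that $I$ meets $[i-k,i+k]$ is at most $(2k+1)p\le3\varepsilon$.

Condition on a value of $I$ that misses this interval. The law of $X$ is unchanged, and $h$ is a function of $(U,X_i,W)$, where $U=(X_j)_{j<i-k}$ and $W=(X_j)_{j>i+k}$. Moreover $\hat f$ depends only on $(U,W)$. Replace first $W$, and then $X_i$, by a copy independent of everything else. By (2.1), each replacement moves the law of the triple by at most $\beta_k$, and so moves the mean of $h$ by at most $2\beta_k$. After both replacements $\hat f$ is evaluated at an independent point with law $\pi_i$, so the mean of $h$ is zero.

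Hence $Eh\le3\varepsilon+4\beta_k$, and summing over $i$ gives:

$$EA(\hat f)\le n(3\varepsilon+4\beta_k). \tag{2.5}$$

*Step 3. Bound the sampling error.* Fix $X$, and write $E_\xi$ for the average over $\xi$. Let $V$ be the set of centres of an $\varepsilon$-cover of the vectors $(f(X_i))_{i\le n}$, with $|V|\le2N_n(\varepsilon)$. By truncating coordinates we may take $V\subset[0,1]^n$. Since $E_\xi|\xi_i/p-1|\le2$, we have:

$$E_\xi\sup_fR(f)\le2\varepsilon n+\frac1{\varepsilon p}\,E_\xi\max_{v\in V}\sum_{i=1}^n\varepsilon v_i(\xi_i-p).$$

For $0\le t\le1$ we have $E_\xi e^{t(\xi_i-p)}=e^{-pt}\big(1+p(e^t-1)\big)\le e^{p(e^t-1-t)}\le e^{pt^2}$. So Jensen's inequality gives:

$$E_\xi\max_{v\in V}\sum_{i=1}^n\varepsilon v_i(\xi_i-p)\le\log\sum_{v\in V}\prod_{i=1}^nE_\xi e^{\varepsilon v_i(\xi_i-p)}\le\log|V|+np\varepsilon^2.$$

Since $\varepsilon p=\varepsilon^2/k$, averaging over $X$ yields:

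$$E\sup_fR(f)\le3\varepsilon n+\frac{k}{\varepsilon^2}\,E\log\big(2N_n(\varepsilon)\big). \tag{2.6}$$

Insert (2.5) and (2.6) into (2.4), and let $\delta\to0$. □

**Proof of Theorem 2.1.** An affine change of the functions, which only rescales $D_n$ and $\varepsilon$, reduces the claims to the case $0\le f\le1$. In (2.3) let $n\to\infty$, and then let $k\to\infty$ and $\varepsilon\to0$. This proves (i). Taking the supremum over the family before passing to the limits proves (iii).

For (ii), realize $X$ on $S^{\mathbf N}$ with the shift $\theta$. Fix $m$, and put $q=\lfloor n/m\rfloor$ for $n\ge m$. The triangle inequality gives:

$$D_n\le\frac1q\sum_{j=0}^{q-1}D_m\circ\theta^{jm}+\frac mn.$$

By Birkhoff's theorem for $\theta^m$, the right side converges almost surely, as $n\to\infty$, to a variable with mean $ED_m$. Thus $E\limsup_nD_n\le ED_m$, and this tends to zero as $m\to\infty$ by (i). □

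Truncation extends the result to unbounded classes, and so recovers Theorem 2.4 of [14].

**Theorem 2.3.** *Let $X$ be stationary and absolutely regular, and suppose that $F=\sup_{f\in\mathcal F}|f|$ belongs to $L^1(\pi_1)$. If $\mathcal F_r=\{f1_{\{F\le r\}}:f\in\mathcal F\}$ satisfies (2.2) for all $r,\varepsilon>0$, then $D_n\to0$ almost surely.*

**Proof.** With $G_r=F1_{\{F>r\}}$ we have:

$$D_n(\mathcal F)\le D_n(\mathcal F_r)+\frac1n\sum_{i=1}^nG_r(X_i)+\pi_1G_r.$$

Theorem 2.1 and Birkhoff's theorem give $E\limsup_nD_n(\mathcal F)\le2\pi_1G_r$. Let $r\to\infty$. □

**Example 2.4.** Let $Y_i$ be i.i.d. positive integers with $P\{Y_i=j\}$ proportional to $j^{-4/3}$. Independently, let $Z_i$ be the stationary Markov chain on $\{0,1,\dots\}$ that moves from $j\ge1$ to $j-1$, and from $0$ to $j\ge0$ with probability proportional to $(j+1)^{-3}$. Its stationary weights are of order $(j+1)^{-2}$. The sequence $X_i=(Y_i,Z_i)$ is a stationary, irreducible, aperiodic Markov chain on a countable set, and every such chain is absolutely regular [3, section 3].

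The event $\{Z_{k+2}=Z_1-k-1\}$ has probability at least $P\{Z_1>k\}$, which is of order $1/k$. Under the product of the marginals its probability is $O(k^{-2})$. Hence $\beta_k\ge c/k$ for some $c>0$.

Let $\mathcal F$ consist of the functions $(y,z)\mapsto1_H(y)$ with $H$ finite. For $\varepsilon\le1/2$, the quantity $\log_2N_n(\varepsilon)$ is the number of distinct values among $Y_1,\dots,Y_n$. Its mean is of order $\sum_j\min(1,nj^{-4/3})\asymp n^{3/4}$, so Theorem 2.1 applies. However, (1.2) requires $w_n=o(n^{1/4})$, while $(n/w_n)\beta_{w_n}\to0$ requires $w_n/\sqrt n\to\infty$. No choice of $w_n$ satisfies both.

The entropy numbers here have the same law as for an i.i.d. sample from $\pi_1$. So the i.i.d. entropy condition does not imply the weighted conditions. This settles in the negative the implication (A.1) ⇒ (A.3) left open in the appendix of [14].

## 3. Uniform ergodic theorems for dynamical systems

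Let $T$ be a measure-preserving transformation of $(\Omega,\mathcal A,\mu)$, and let $K$ be a family of measurable maps $\kappa:\Omega\to S$. Write $\beta_k(\kappa)$, $N_n(\varepsilon,\kappa)$ and $D_n(\kappa)$ for the quantities attached to $\mathcal F$ and the sequence $\{\kappa\circ T^{i-1}\}_{i\ge1}$.

**Theorem 3.1.** *Let $\mathcal F$ be uniformly bounded, and suppose that for all $\varepsilon>0$:*

$$\lim_{k\to\infty}\sup_{\kappa\in K}\beta_k(\kappa)=0,\qquad\lim_{n\to\infty}\sup_{\kappa\in K}\frac{E\log N_n(\varepsilon,\kappa)}{n}=0. \tag{3.1}$$

*Then $\sup_{\kappa\in K}ED_n(\kappa)\to0$, and $D_n(\kappa)\to0$ almost surely for each $\kappa\in K$.*

**Proof.** Each sequence $\{\kappa\circ T^{i-1}\}$ is stationary, so parts (ii) and (iii) of Theorem 2.1 apply. □

Now let $\{T_t\}_{t\ge0}$ be a measurable measure-preserving semi-flow, and put $T=T_1$. As in [14, (3.8)], assume that for every $\kappa\in K$ and $f\in\mathcal F$ there is a measurable function $f_\kappa$ on $S$ such that:

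$$f_\kappa\circ\kappa=\int_0^1f(\kappa\circ T_t)\,dt. \tag{3.2}$$

The entropy numbers $N_n(\varepsilon,\kappa)$ now refer to the class $\{f_\kappa:f\in\mathcal F\}$. The next result contains Theorems 3.3 and 3.4 of [14].

**Theorem 3.2.** *If $\mathcal F$ is uniformly bounded and (3.1) and (3.2) hold, then as $\tau\to\infty$:*

$$\sup_{f\in\mathcal F}\Big|\frac1\tau\int_0^\tau f(\kappa\circ T_t)\,dt-\int_\Omega f\circ\kappa\,d\mu\Big|\longrightarrow0$$

*almost surely for each $\kappa\in K$, and in mean uniformly over $K$.*

**Proof.** Let $C$ bound $\mathcal F$. After truncation it also bounds every $f_\kappa$. For integers $n$ we have:

$$\int_0^nf(\kappa\circ T_t)\,dt=\sum_{i=0}^{n-1}f_\kappa(\kappa\circ T^i).$$

By Fubini's theorem, $f_\kappa\circ\kappa$ and $f\circ\kappa$ have the same mean. So Theorem 2.1 gives both claims along the integers. The averages over $[0,\tau]$ and $[0,\lfloor\tau\rfloor]$ differ by at most $2C/\tau$. □

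## 4. Uniform ergodic theorems for operators

Let $T$ be any map of $L^1(\mu)$ into itself, not necessarily linear, and let $\mathcal F$ be a class of Borel functions on $\mathbf R$. For $g\in L^1(\mu)$, write $\beta_k(g)$ and $N_n(\varepsilon,g)$ for the quantities attached to the sequence $\{T^{i-1}(g)\}_{i\ge1}$. Since Lemma 2.2 does not assume stationarity, no new argument is needed.

**Theorem 4.1.** *Let $\mathcal F$ be uniformly bounded, and let $\mathcal G\subset L^1(\mu)$ be such that for all $\varepsilon>0$:*

$$\lim_{k\to\infty}\sup_{g\in\mathcal G}\beta_k(g)=0,\qquad\lim_{n\to\infty}\sup_{g\in\mathcal G}\frac{E\log N_n(\varepsilon,g)}{n}=0.$$

*Then as $n\to\infty$:*

$$\sup_{g\in\mathcal G}E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}\Big(f(T^i(g))-\int_\Omega f(T^i(g))\,d\mu\Big)\Big|\longrightarrow0.$$

*In particular, the convergence holds in $\mu$-probability, uniformly over $\mathcal G$.*

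**Proof.** Apply Theorem 2.1 (iii) to the sequences $X_i=T^{i-1}(g)$, and then Markov's inequality. □

## Appendix

We justify the measurable choice of $\hat f$ in Step 1. There are only finitely many sets $I$, so we may fix one.

*Countable classes.* Take the first function, in a fixed enumeration, that comes within $\delta$ of the supremum.

*Analytic classes.* Suppose that $\mathcal F=\{f_t:t\in\Theta\}$, where $\Theta$ is an analytic subset of a Polish space and $(t,s)\mapsto f_t(s)$ is jointly measurable. We use the measurable selection theorem [7, section 5.3]. It states that for any measurable space $M$, a product measurable subset of $M\times\Theta$ has a universally measurable projection on $M$, and contains the graph of a universally measurable map defined on that projection.

The first assertion makes the suprema universally measurable. The second, applied to the set where $B(f_t)>\sup_fB(f)-\delta$ with $M=S^I$ universally completed, provides $\hat f$. The total variation bounds and Fubini's theorem in Step 2 remain valid for universally measurable functions.

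*Standard Borel state spaces.* Here, and in particular throughout section 4, no selection is needed. Let $E_u$ denote integration against a regular conditional law of $(X_1,\dots,X_n)$ given $X_I=u$, and let $\pi_i^u$ be the $i$-th marginal of this law. For almost every $u$, and for all $f$ at once:

$$B(f)=E_uA(f)+E_uR(f)\le\sum_{i=1}^n\|\pi_i^u-\pi_i\|+E_u\sup_{f'}R(f').$$

The mean of $\|\pi_i^{X_I}-\pi_i\|$ equals $\|\mathcal L(X_I,X_i)-\mathcal L(X_I)\otimes\pi_i\|$, which is at most $1$. If $I$ misses $[i-k,i+k]$, it is at most $3\beta_k$. Indeed, the two replacements of Step 2 lead from $\mathcal L(U,X_i,W)$ to the product of its three marginals, and one more use of (2.1) compares $\mathcal L(U)\otimes\mathcal L(W)$ with $\mathcal L(U,W)$. Taking the supremum over $f$ and averaging over $u$ and $I$, we obtain:

$$E\sup_fB(f)\le n(3\varepsilon+3\beta_k)+E\sup_fR(f).$$

This replaces (2.5) and the second inequality in (2.4), which are the only places where $\hat f$ was used.

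## REFERENCES

[1] ADAMS, T. M. *and* NOBEL, A. B. (2010). Uniform convergence of Vapnik-Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38 (1345-1367).

[2] BARRERA, D. *and* GOBET, E. (2021). Generalization bounds for nonparametric regression with β-mixing samples. arXiv:2108.00997.

[3] BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2 (107-144).

[4] CHEN, Z., LIANG, Y. *and* WANG, X. (2026). Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970.

[5] CSIKÓS, M. *and* MUSTAFA, N. H. (2020). Optimal approximations made easy. arXiv:2008.08970.

[6] DAGAN, Y., DASKALAKIS, C., DIKKALA, N. *and* JAYANTI, S. (2019). Learning from weakly dependent data under Dobrushin's condition. arXiv:1906.09247.

[7] DUDLEY, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press.

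[8] EBERLEIN, E. (1984). Weak convergence of partial sums of absolutely regular sequences. *Statist. Probab. Lett.* 2 (291-293).

[9] KUZNETSOV, V. *and* MOHRI, M. (2017). Generalization bounds for non-stationary mixing processes. *Mach. Learn.* 106 (93-117).

[10] MOHRI, M. *and* ROSTAMIZADEH, A. (2008). Rademacher complexity bounds for non-i.i.d. processes. *Adv. Neural Inf. Process. Syst.* 21 (1097-1104).

[11] MOHRI, M. *and* ROSTAMIZADEH, A. (2010). Stability bounds for stationary φ-mixing and β-mixing processes. *J. Mach. Learn. Res.* 11 (789-814).

[12] NOBEL, A. *and* DEMBO, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* 17 (169-172).

[13] PELIGRAD, M. (2001). A note on the uniform laws for dependent processes via coupling. *J. Theoret. Probab.* 14 (979-988).

[14] PESKIR, G. *and* YUKICH, J. E. (1994). Uniform ergodic theorems for dynamical systems under VC entropy conditions. *Probability in Banach Spaces IX, Progr. Probab.* 35, Birkhäuser (104-127).

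[15] SHALEV-SHWARTZ, S., SHAMIR, O., SREBRO, N. *and* SRIDHARAN, K. (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* 11 (2635-2670).

[16] STEELE, J. M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probab.* 6 (118-127).

[17] VAPNIK, V. N. *and* CHERVONENKIS, A. Ya. (1981). Necessary and sufficient conditions for the uniform convergence of means to their expectations. *Theory Probab. Appl.* 26 (532-553).

[18] YU, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22 (94-116).
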